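# Combinatorial Pure Exploration with $m^{3/2+\varepsilon}$ Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many duels are needed to find the best member of an arbitrary decision class $\mathcal M\subseteq\{0,1\}^m$. The solutions are ordered by unknown real weights on the $m$ arms, and a duel only tells which of two feasible solutions is better. The best published bound is $\widetilde O(m\log|\mathcal M|)$, which is quadratic in $m$ for large classes. We show that, for every $\varepsilon>0$, a deterministic algorithm finds an exact optimum with $O(m^{3/2+\varepsilon})$ comparisons, for every class and all weights. If duels are noisy and the better solution wins with probability at least $\frac12+\gamma$, then $O(m^{3/2+\varepsilon}\gamma^{-2}\log(1/\delta))$ duels identify the Condorcet winner with probability $1-\delta$. The proof rests on a dichotomy. Either some duel splits the remaining hypotheses, or they nearly agree on one ranking, and the solutions that beat their place in this ranking form a compressible set.

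## 1 Introduction

In combinatorial pure exploration (Chen et al., 2014), a learner looks for the best member of a family of subsets of $m$ arms, such as matchings, paths or committees. When feedback comes from people, it is usually relative, as in dueling bandits (Yue et al., 2012).

Chen, Du, Huang and Zhao (2020) combined the two models for bipartite matchings. In their model a duel takes place on one position, and the preference between two matchings is an average over positions. They asked about more general decision classes and about nonlinear preference functions.

We study these two questions when duels are between whole solutions and the underlying order is additive. If the preference function is unknown, a win rate says which solution is better, but not by how much. The basic question is therefore ordinal.

> How many comparisons between feasible solutions are needed to find the best solution of an arbitrary decision class?

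Cohen-Addad et al. (2025) proved that $O(m\log^2m\cdot\log|\mathcal M|)$ comparisons suffice. Their algorithm spends about $m$ comparisons to halve the set of candidates, and it may need $m$ halvings. Our contributions are as follows.

1. We give a deterministic algorithm that uses $O(m^{3/2+\varepsilon})$ comparisons for every decision class and all real weights (Theorem 1). The improvement is polynomial whenever $\log|\mathcal M|\ge m^{1/2+\Omega(1)}$. This range includes general instances of knapsack, independent set and set cover, and cuts and tours in sparse graphs.
2. We obtain the same dependence on $m$ for Condorcet winner identification from noisy duels, under any preference function that respects the order with a margin (Corollary 1).
3. We prove a structural statement about linear objectives that agree on nearly every duel (Lemmas 4 and 5). It limits how often a surviving solution can turn out much better than predicted.

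The bounds count duels. The algorithm does not run in polynomial time, and the classes covered include NP-hard problems.

### 1.1 Related Works

**Combinatorial pure exploration and dueling bandits.** Chen et al. (2014, 2017) assume numerical feedback on single arms. Maiti et al. (2024) and Saad et al. (2026) study Condorcet winner identification without combinatorial structure, so their bounds grow at least linearly in $|\mathcal M|$ here. Cohen et al. (2021) study duels between disjoint teams of a fixed size. The model of Chen et al. (2020) is incomparable with ours: it has finer feedback, but it allows intransitive preferences.

**Optimization from comparisons.** The bound of Cohen-Addad et al. (2025) builds on the inference dimension of Kane et al. (2017, 2019). They also prove an $O(mW\log(mW))$ bound for integer weights in $[-W,W]$, and give efficient algorithms for several special classes. Point location with arbitrary linear queries (Hopkins et al., 2020) also yields $\widetilde O(m\log|\mathcal M|)$.

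**Borrowed techniques.** Lemma 1 adapts the inference argument of Kane et al. and derandomizes it by sample compression. It also uses barycentric spanners (Awerbuch and Kleinberg, 2004). Lemma 2 uses cuts near a centroid, as Kahn and Linial (1991) did for sorting. Lemma 4 uses the binary-search test for sortedness of Ergün et al. (2000). Algorithm 1 is a variant of the halving algorithm. Dissociated sets come from additive combinatorics (Tao and Vu, 2006).

## 2 Problem Formulation

The learner knows a nonempty decision class $\mathcal M\subseteq\{0,1\}^m$. The weight vector $w\in\mathbb R^m$ is unknown. A *comparison* of $x,y\in\mathcal M$ returns the one with the larger weight, and ties are answered arbitrarily. The goal is to output a maximizer of $w\cdot x$ over $\mathcal M$.

In the noisy version, the learner samples independent *duels*, and $x$ beats $y$ with an unknown probability $f(x,y)$. We assume only that
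$$w\cdot x>w\cdot y\quad\Longrightarrow\quad f(x,y)\ge\tfrac12+\gamma$$
for a known $\gamma>0$. A unique maximizer is then the Condorcet winner.

The *gap* of $x$ is $s(x)=\max_{y\in\mathcal M}w\cdot y-w\cdot x$. For $A\subseteq\mathcal M$ we write
$$s(A)=\max_{x\in A}s(x),\qquad A[\sigma]=\{x\in A:s(x)\le\sigma\},$$
with $s(\emptyset)=0$. A *chain* is a family of sets that is totally ordered by inclusion.

**Parameters.** Fix an integer $h\ge1$. By adding zero coordinates we may assume that $m=Q^{2h+2}$, where $Q$ is a multiple of 4 that is large in terms of $h$. Logarithms are in base 2. Hidden constants may depend on $h$, and $\widetilde O$ hides powers of $\log m$. Set
$$K=\lceil2m\log m\rceil,\quad \alpha=m^{-1/2},\quad\theta=m^{-2},\quad n=\lceil Q\log^3m\rceil,\quad\eta=\frac1{n\log m},\quad k=\frac{\eta\sqrt m}{\log^3m}.$$
For each recursion depth $i=0,\dots,h$, set
$$d_i=\frac m{Q^i},\qquad e_i=\frac{d_i}{4Q},\qquad\Delta_i=Q^{h-i},\qquad R_i=m^{3^{i+1}}.$$
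Thus $d_h=Q\sqrt m$ and $\Delta_0=\sqrt m/Q$.

## 3 Measuring Progress

The algorithm keeps a set $U$ of candidates. We measure its progress in two ways, neither of which is the cardinality of $U$.

### 3.1 Additive Dimension and Codes

A list of vectors is *dissociated* if no nontrivial combination of them with coefficients in $\{-1,0,1\}$ is zero.

**Definition 1 (Dimension and size).** For nonempty $A\subseteq\{0,1\}^m$, let $D(A)=\{x+y-2z:x,y,z\in A\}$. Let $\nu(A)$ be the largest size of a dissociated subset of $D(A)$. Let $jA$ be the set of sums of $j$ points of $A$, with repetition, and define
$$\Phi(A)=\nu(A)+\frac1{m^3}\sum_{j=1}^{m^3}\log|jA|.$$

The set $D(A)$ contains all differences of points of $A$. Both terms of $\Phi$ are monotone under inclusion, and $0\le\Phi=O(m\log m)$ by Fact 1 in the appendix.

**Definition 2 (Code).** A *code* on $L$ is a function $\ell:L\to\mathbb R\cup\{\infty\}$. Its *mass* is the minimum of
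$$\sum_Z2^{\nu(Z)/k-\min_{x\in Z}\ell(x)}$$
over all covers of $L$ by nonempty subsets $Z$.

One can read $\ell(x)$ as a description length, and the mass as a Kraft sum in which one additive dimension costs $1/k$ bits. We use four immediate properties:

- The mass of $\min(\ell,\ell')$ is at most the sum of the two masses.
- Adding a constant $a$ to $\ell$ multiplies the mass by $2^{-a}$.
- Restricting to a subset does not increase the mass.
- A code of mass at most 1 is nonnegative.

### 3.2 Subproblems

Suppose that all points of a set $B$ have small gaps. Then $w$ nearly vanishes on their differences, and only the remaining directions matter.

**Definition 3 (Deficit).** For $A\subseteq U$, $\operatorname{def}_R(A)$ is the least number of *extra vectors* $g_1,g_2,\ldots\in\mathbb R^m$ with the following property. Every difference of two points of $U$ is an integer combination of the $g_j$ and of differences of points of $A$, with coefficients of total absolute value at most $R$.

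A *subproblem of depth $i$* is a triple $(L,B,\ell)$. Here $L,B\subseteq U$, the set $L$ is nonempty, $\operatorname{def}_{R_i}(B)\le d_i$, and $\ell$ is a finite-valued code on $L$ of mass at most $i+1$.

Fix $x_0\in U$ and one representation of each $x-x_0$ as in Definition 3. Let $c(x)\in\mathbb Z^{d_i}$ list the coefficients of the extra vectors, and put $u_j=w\cdot g_j$. Then $\|c(x)\|_1\le R_i$, and for all $x,y\in U$,
$$\big|w\cdot(x-y)-u\cdot(c(x)-c(y))\big|\le2R_i\,s(B).\tag{1}$$
The learner knows $c$, but it knows neither $u$ nor $s(B)$.

**Definition 4 (Advanced set).** In a subproblem of depth $i$, a set $T\subseteq U$ is *spanning* if $|T|\le3K$ and $\operatorname{def}_{R_i}(B\cup T)\le\Delta_0$. A set $G\subseteq L$ is *advanced* if it is empty or one of the following holds:

- (a) $\Phi(G)\le\Phi(L)-\Delta_i$.
- (b) Some code $\ell'$ on $L$ of mass at most $1/n$ satisfies $\sum_{x\in T}(\ell(x)-\ell'(x))_+\ge e_i$ for every spanning $T\subseteq G$.

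Subsets of advanced sets are advanced. Whether a set is advanced does not depend on $w$, so the learner can decide it without comparisons.

## 4 Exploration for the Condorcet Winner

The exponent $3/2$ comes from the following balance, in which we ignore factors of $Q$ and logarithms. If a comparison removes an $\alpha$ fraction of the hypotheses, then a unit decrease of $\Phi$ costs $1/\alpha$ comparisons, for a total of $m/\alpha$. If there is no such comparison, we spend $m$ comparisons and shorten the code by one bit. The initial code length is about $\alpha m$, so these rounds cost $\alpha m^2$ in total. The two totals agree at $\alpha=m^{-1/2}$.

Recursion is needed because the code may shorten only on points that account for $d\ll m$ dimensions. Such a round must cost about $d$ comparisons.

In Sections 4.1 and 4.2 we fix a subproblem of depth $i$ and write $d=d_i$ and $R=R_i$. All proofs are in the appendix.

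### 4.1 Refining a Chain

The first routine sorts sets by their worst gap, up to a polynomial factor.

**Lemma 1 (Sort).** Any $m^{O(1)}$ nonempty subsets of $L$ can be ordered with $\widetilde O(d)$ comparisons so that $s(C)\le R^2(s(C')+s(B))$ whenever $C$ does not come after $C'$.

The second routine gains a polynomial factor in the gap for all sets of a chain at once.

**Lemma 2 (Refine).** There is a procedure $\mathsf{Refine}$ that makes $\widetilde O(d)$ comparisons. Its input and its output are chains of $m^{O(1)}$ subsets of $L$ that include $L$. Suppose that $L$ contains a maximizer, $\sigma,\tau>0$ and $\tau\ge s(B)$. If the input has a set $A\supseteq L[\tau]$ with $s(A)\le R^{24}(\sigma+\tau)$, then the output has a set $C$ with
$$L[\tau]\subseteq C,\qquad s(C)\le\sigma/2+R^4\tau.\tag{2}$$

### 4.2 Looking Ahead

Let $i<h$. We now look for a nearly spanning set of points with small gaps, without yet eliminating any candidate.

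**Definition 5 (Profile).** For $v\in\mathbb R^m$ and $\sigma>0$, let $s_v(x)=\max_{y\in L}v\cdot y-v\cdot x$. The *profile* of $(v,\sigma)$ is the positive affine function $S=s_v+m^{24}\sigma$ on $L$. Its *core* is $\{x\in L:s_v(x)\le\sigma\}$. Two profiles are *close* if their values of $\min\{1,S(x)/S(y)\}$ differ by at most $\theta$ for all $x,y\in L$.

**Lemma 3 (Few profiles).** Let $\Delta\ge1$. The profiles whose core $G$ has $\Phi(G)>\Phi(L)-\Delta$ can be divided into $m^{O(\Delta)}$ classes of pairwise close profiles.

Say that $S$ *prefers* $x$ to $y$ if $S(x)<(1-\theta)S(y)$. Let $V$ be a finite nonempty family of profiles. A pair $x,y$ is *balanced* for $V$ if at least an $\alpha$ fraction of $V$ prefers $x$ to $y$, and at least an $\alpha$ fraction prefers $y$ to $x$. In the next three lemmas, $V$ has no balanced pair and $S$ is uniform in $V$.

**Lemma 4 (Consensus).** There is an ordered partition of $L$ into fewer than $m^4$ cells, and for each $S$ a positive nondecreasing function $g_S$ on the cells, with the following property. Write $g_S(x)$ for the value on the cell of $x$. Call $x$ *regular* for $S$ if $|\ln S(x)-\ln g_S(x)|\le10\theta$. Then each fixed $x\in L$ is irregular with probability at most $37\alpha\log m$.

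Call $x$ a *surprise* for $S$ if $S(x)\le g_S(x)/10$. The next lemma is the main structural step.

**Lemma 5 (Surprises are compressible).** Let $\ell_S$ equal $\ell-1$ on the surprises for $S$ and $\infty$ elsewhere. Then $\mathbb E\operatorname{mass}(\ell_S)\le2\eta\operatorname{mass}(\ell)$.

Say that $T$ is *good* for $S$ if all but at most $2e_i$ points of $T$ satisfy $S(x)\le21\min_LS$.

**Lemma 6 (Common spanning set).** If no profile in $V$ has an advanced core, then some spanning set $T\subseteq L$ is good for at least a tenth of $V$.

**Algorithm 1:** $\mathsf{Lookahead}(L,B,\ell)$, for $L$ not advanced

1. Apply Lemma 3 with $\Delta=\Delta_i$. From each class that has a profile whose core is not advanced, put one such profile in $V$.
2. While $V\ne\emptyset$:
   - If $V$ has a balanced pair, compare it and delete the profiles that prefer the loser.
   - Otherwise, record a set $T$ from Lemma 6 and delete the profiles for which it is good.
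3. Order all points of the recorded sets by Lemma 1. From each recorded set drop its last $2e_i$ points, or all its points if it has fewer.
4. Let $T^\circ$ be an empty remainder if there is one, and otherwise the remainder whose last point comes first. Return $B'=B\cup T^\circ$.

**Lemma 7 (Lookahead).** Algorithm 1 makes $\widetilde O(d)$ comparisons, and $\operatorname{def}_{3R}(B')\le d_{i+1}$. If $L$ contains a maximizer, $\sigma>0$ and $L[\sigma]$ is not advanced, then $s(B')\le R^{11}(\sigma+s(B))$.

### 4.3 The Recursive Algorithm

**Algorithm 2:** $\mathsf{Step}_i(L,B,\ell)$

1. If $L$ is advanced, return $\{L\}$. Otherwise, if $i=h$, return $\mathsf{Refine}(\{L\})$.
2. Set $B'=\mathsf{Lookahead}(L,B,\ell)$, $L_0=L$, $\ell_0=\ell$ and $\mathcal A=\emptyset$.
3. For $t=0,\dots,n-1$, as long as $L_t\ne\emptyset$:
   - Let $\mathcal C=\mathsf{Step}_{i+1}(L_t,B',\ell_t)$.
   - Let $L_{t+1}$ be the largest set in $\mathcal C\cup\{\emptyset\}$ that is advanced in that subproblem.
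   - Add to $\mathcal A$ the sets of $\mathcal C$ that contain $L_{t+1}$.
   - If $L_{t+1}$ is empty or satisfies (a), set $\ell_{t+1}=\ell_t$. Otherwise set $\ell_{t+1}=\min(\ell_t,\ell')$, with $\ell'$ from (b).
4. Return $\mathsf{Refine}(\mathcal A)$.

The sets added in iteration $t$ lie between $L_{t+1}$ and $L_t$, so $\mathcal A$ is a chain. The code $\ell_t$ has mass at most $i+1+t/n$. Together with Lemma 7, this shows that each recursive call receives a valid subproblem.

**Lemma 8 (Progress passes upward).** The last set $L_t$ produced by the loop is advanced in the subproblem $(L,B,\ell)$ of depth $i$.

**Lemma 9 (Step).** $\mathsf{Step}_i$ makes $\widetilde O(d_i)$ comparisons and returns a chain of $m^{O(1)}$ subsets of $L$ that includes $L$. Suppose that $L$ contains a maximizer, $\tau>0$ and $\tau\ge s(B)$. Then the chain has a set $C\supseteq L[\tau]$ that is advanced or satisfies $s(C)\le2R_i^4\tau$.

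**Algorithm 3:** $\mathsf{Explore}(\mathcal M)$

1. Set $U=\mathcal M$, $\ell\equiv K/k$ and $\mathcal A=\emptyset$.
2. While $U\neq\emptyset$:
   - Let $\mathcal C=\mathsf{Step}_0(U,\emptyset,\ell)$, and let $U'$ be the largest advanced set in $\mathcal C\cup\{\emptyset\}$.
   - Add to $\mathcal A$ the sets of $\mathcal C$ that contain $U'$.
   - If $U'$ is nonempty and fails (a), replace $\ell$ by $\min(\ell,\ell')+2/n$, with $\ell'$ from (b).
   - Set $U=U'$.
3. Output any point of the smallest nonempty set of $\mathcal A$.

**Theorem 1 (Explore).** For every nonempty $\mathcal M\subseteq\{0,1\}^m$ and every $w\in\mathbb R^m$, Algorithm 3 outputs a maximizer of $w\cdot x$ over $\mathcal M$ after $\widetilde O\big(m^{3/2+1/(h+1)}\big)$ comparisons. Hence, for every $\varepsilon>0$, a deterministic algorithm finds a maximizer with $O_\varepsilon(m^{3/2+\varepsilon})$ comparisons.

**Corollary 1 (Noisy duels).** For $\varepsilon>0$ and $\delta\in(0,\frac12]$, a maximizer can be found with probability at least $1-\delta$ from
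$$O_\varepsilon\!\left(\frac{m^{3/2+\varepsilon}}{\gamma^2}\log\frac1\delta\right)$$
duels.

## 5 Conclusion and Future Work

We showed that $O(m^{3/2+\varepsilon})$ comparisons between feasible solutions suffice to optimize any linear objective exactly over any decision class.

We do not prove a matching lower bound. The class of singletons needs $m-1$ comparisons, so the true exponent lies between $1$ and $3/2$. Our analysis loses most on families of about $2^{\sqrt m}$ profiles in which no duel splits off more than an $m^{-1/2}$ fraction. Other open directions are to achieve the bound in polynomial time for natural classes, and to replace the uniform margin $\gamma$ by an instance-dependent quantity.

# Appendix

## A Preliminaries

We use two classical results. A halfspace that contains the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960). For $m\ge2$, halfspaces cut out at most $2^{m^2}$ subsets of $\{0,1\}^m$ (see Muroga, 1971).

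A *signed sum* is a combination with coefficients in $\{-1,0,1\}$.

**Fact 1.**

- (i) $\nu(A)<K$ for every nonempty $A\subseteq\{0,1\}^m$.
- (ii) If $A\subseteq A'$, there are $\nu(A)$ vectors of $D(A)$ and at most $\nu(A')-\nu(A)$ further vectors of $D(A')$ such that every vector of $D(A')$ is a signed sum of them.
- (iii) If $y_1,\dots,y_j$ is dissociated and $|v\cdot y|>\sum_a|v\cdot y_a|$ for some $v$, then $y_1,\dots,y_j,y$ is dissociated.

*Proof.* A list of $K$ dissociated vectors in $\{-2,\dots,2\}^m$ would have $2^K$ distinct subset sums, but $2^K>(4K+1)^m$. This gives (i). For (ii), extend a largest dissociated subset of $D(A)$ to an inclusion-maximal one in $D(A')$. By maximality, every vector of $D(A')$ is a signed sum of it. For (iii), apply $v$ to a relation that involves $y$. ∎

Write $\operatorname{zon}(a_1,\dots,a_j)=\{\sum_b t_ba_b:|t_b|\le1\}$. For an empty list this set is $\{0\}$.

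**Fact 2.** Let $d\le m$, and let $a_1,\dots,a_q\in\mathbb Z^d$ have norms $m^{O(1)}$. If $2a_j\notin\operatorname{zon}(a_1,\dots,a_{j-1})$ for all $j$, then $q=O(d\log m)$.

*Proof.* Take those $a_j$ that are outside the span of their predecessors, and complete them to a basis with unit vectors. Let $W=\sum bb^{\mathsf T}$, summed over this basis. Then $\det W\ge1$.

Add $a_ja_j^{\mathsf T}$ to $W$ for the other indices, in order. Each addition multiplies $\det W$ by $1+a_j^{\mathsf T}W^{-1}a_j$. The number $a_j^{\mathsf T}W^{-1}a_j$ is the least squared norm of the coefficients in a representation of $a_j$ by the vectors included so far. The later basis vectors are independent modulo the span of $a_1,\dots,a_{j-1}$, so their coefficients are zero. By assumption, some coefficient then exceeds $1/2$ in absolute value. Therefore $(5/4)^{q-d}\le((q+d)m^{O(1)})^d$, which gives the claim. ∎

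## B Omitted Proofs in Section 4.1

### B.1 Proof of Lemma 1

Let $\beta=2R\,s(B)$ be the error in (1). We first order a set $X$ of $m^{O(1)}$ single points.

For a list $y_1,\dots,y_q$ of points, put $a_j=c(y_{j+1})-c(y_j)$. The list *resolves* $x$, with *proxy* $y_j$, if
$$2(c(x)-c(y_j))\in\operatorname{zon}(a_1,\dots,a_{j-1}).$$
Call a list *short* if none of its points is resolved by the part of the list before it. By Fact 2, a short list has at most $\kappa=O(d\log m)$ points. If its gaps are nondecreasing, then (1) and telescoping give
$$|s(x)-s(y_j)|\le s(y_j)/2+\kappa\beta.\tag{3}$$

There are at most $(|X|+1)^\kappa$ short lists in $X$. By random sampling and a union bound, some $H\subseteq X$ of size $O(\kappa\log m)$ has the following property: every short list that resolves all of $H$ resolves at least half of $X$. The learner can find such an $H$ without comparisons.

Sort $H$ and scan it from the best point. Keep a point unless the points kept so far resolve it. The result is a short list with nondecreasing gaps that resolves $H$, and hence half of $X$. Remove the resolved points from $X$ and repeat.

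After $O(\log m)$ rounds every point has a proxy. Sort all the proxies, and order the points by their proxies. The total cost is $\widetilde O(d)$. By (3), $s(x)\le3s(x')+4\kappa\beta$ whenever $x$ does not come after $x'$.

Now consider sets. In each set $C$, choose at most $d+1$ representatives whose images form a simplex of largest volume in the affine hull of $c(C)$. By Cramer's rule, every point of $c(C)$ is an affine combination of these images with coefficients in $[-1,1]$. By (1), $s(C)\le(d+1)(s_0+\beta)$, where $s_0$ is the largest gap of a representative. Order all representatives as above, and order the sets by their last representatives. If $C$ does not come after $C'$, then
$$s(C)\le(d+1)(3s(C')+5\kappa\beta)\le R^2(s(C')+s(B)),$$
because $R\ge m^3$. ∎

### B.2 Proof of Lemma 2

Let the input be $A_1\subset A_2\subset\dots\subset L$, and put $\zeta=R^{-28}$. Let $E_j=\{c(x)-c(y):x,y\in A_j\}$. Choose a basis of the span of $E_1$ from $E_1$, extend it using $E_2$, and so on. Complete it with unit vectors to a basis $b_1,\dots,b_d$ of $\mathbb R^d$.

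**The procedure.** Start with the body $P=\{p:|p\cdot b_a|\le1\text{ for all }a\}$, and let $\bar p$ always denote its current centroid. For $j=1,2,\dots$ do the following.

1. Add the constraints $|p\cdot a|\le1$ for all $a\in E_j$.
2. While some $a=c(x)-c(y)$ with $x,y\in A_j$ has $|\bar p\cdot a|\le\ze\tau_0$, where $\ze\tau_0$ stands for $\zeta$, and $p\cdot a$ ranges over an interval of length at least $20d\zeta$ on $P$, compare $x$ and $y$. Name the winner $x$, and add the constraint $p\cdot(c(x)-c(y))\ge-\zeta$.
3. Split $A_j$ into *pieces* according to $\lfloor\bar p\cdot c(x)/\zeta\rfloor$. There are at most $2+1/\zeta$ of them.

Finally, order the pieces of all the $A_j$ by Lemma 1. Output the unions of the initial segments of this order.

**Cost.** Suppose that $p\cdot a$ ranges over an interval of length $\omega$ on $P$. For uniform $p\in P$, the density of $p\cdot a$ is at most $d/\omega$, because $P$ contains a double cone over each section. By Grünbaum's theorem, each comparison in step 2 removes at least a fraction $1/e-2\zeta d/\omega>1/4$ of the volume.

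The initial volume is at most $2^d$, since the basis is integral. The body always contains the cube $[-\zeta/2R,\zeta/2R]^d$. So step 2 makes $O(d\log m)$ comparisons over all $j$.

**Guarantee.** Let $A=A_j$ be as in the lemma, and put $r=s(A)+2R\tau/\zeta$. Let $p$ agree with $u/r$ on the span of $E_j$ and vanish on the later basis vectors. By (1), $p$ satisfies every constraint added up to the end of stage $j$. Hence $|p\cdot(c(x)-c(y))|\le21d\zeta$ for $x,y$ in the same piece of $A$, and
$$|s(x)-s(y)|\le21d\zeta r+2R\tau\le R^{-3}(\sigma+\tau)+R^2\tau/2.$$

Let $C$ be the initial segment that ends with the last piece of $A$ that meets $L[\tau]$. It contains $L[\tau]$. By Lemma 1,
$$s(C)\le R^2\big(2\tau+R^{-3}(\sigma+\tau)+R^2\tau/2\big)\le\sigma/2+R^4\tau.\qquad∎$$

## C Omitted Proofs in Section 4.2

### C.1 Proof of Lemma 3

We give each profile a description of $O(\Delta\log m)$ bits, such that profiles with the same description are close. Put $\xi=m^{-6}$ and $N=m^3$.

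**One scale.** Let $A\subseteq L$ be known to the decoder and contain a zero of $s_v$. Suppose that $r=\max_As_v>0$, and put
$$G=\{x\in A:s_v(x)\le\xi^3r\},\qquad q=\Phi(A)-\Phi(G).$$
We have $q\ge1$. Otherwise $\nu(G)=\nu(A)$, and Fact 1(ii) would give $r\le2K\xi^3r$. We claim that $O(q\log m)$ bits describe $s_v/r$ on $A$ within error $\xi^2$.

The average of $\log|(j+3K)A|$ over $1\le j\le N$ exceeds that of $\log|jA|$ by at most $(3K/N)\,m\log(2N+1)\le1$. So some $j\le N$ satisfies
$$|jG|\ge2^{-\lceil q\rceil-1}|(j+3K)A|.\tag{4}$$
Let $z_G$ be the sum of $3K$ points of $G$, with repetition, chosen so that the set of these points has dimension $\nu(G)$. Then $z_G+jG\subseteq(j+3K)A$.

For fixed $A$, $j$ and $\lceil q\rceil$, there are at most $2^{m^2}$ possible sets $G$. By random sampling, some list of $2^{\lceil q\rceil+1}m^2$ elements of $(j+3K)A$ meets $z_G+jG$ for every such $G$ that satisfies (4). Fix one such list. The description records $j$, $\lceil q\rceil$ and the index of a listed element $z\in z_G+jG$.

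Let $A_z$ be the set of points that occur in some representation of $z$ as a sum of $j+3K$ points of $A$. The decoder knows $A_z$, and $\nu(A_z)\ge\nu(G)$. Since $s_v$ is affine, its total is the same over every representation of $z$. Since $s_v$ is also nonnegative, $s_v\le2N\xi^3r$ on $A_z$.

Apply Fact 1(ii) to $A_z\subseteq A$, and fix $x_0\in A_z$. Each $x-x_0$ is a signed sum of fewer than $K$ vectors of $D(A_z)$ and at most $q$ further vectors $y$. The value $s_v(x_0)$ and the vectors of $D(A_z)$ contribute at most $5KN\xi^3r\le\xi^2r/2$ to $s_v(x)$. For each further vector, record $v\cdot y/r\in[-2,2]$ within $\xi^2/(2K)$. This proves the claim.

**All scales.** Let $G^*$ be the core of $(v,\sigma)$. Put $A_0=L$ and $r_j=\max_{A_j}s_v$. While $r_j\ge\sigma/\xi^3$, do the following:

- Describe a function $f_j$ within $\xi^2$ of $s_v/r_j$ on $A_j$.
- Record $m^{24}\sigma/r_j\in[0,1/\xi]$ within $\xi^2$.
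- Set $A_{j+1}=\{x\in A_j:f_j(x)\le\xi\}$.

Then $G^*\subseteq A_{j+1}$ and $r_{j+1}\le2\xi r_j$. Let $A_J$ be the last set, and put $A_j=G^*$ for $j>J$. The set $G$ used at scale $j$ contains $A_{j+4}$. So the numbers $q$ sum to at most $4(\Phi(L)-\Phi(G^*))<4\Delta$, and the description has $O(\Delta\log m)$ bits.

For $x,y\in L$, take the largest $j\le J$ with $x,y\in A_j$. If $j=J$, both values of $s_v$ are below $\xi m^{24}\sigma$, so $S(x)/S(y)$ is within $\xi$ of 1. If $j<J$, the description gives $S(x)/r_j$ and $S(y)/r_j$ within $2\xi^2$, and one of them is at least $\xi/2$. In both cases it determines $S(x)/\max\{S(x),S(y)\}$ within $O(\xi)\le\theta/2$. ∎

### C.2 Proof of Lemma 4

Since no pair is balanced, we can orient each pair as $x\to y$ so that $S(y)\ge(1-\theta)S(x)$ with probability at least $1-\alpha$. When this inequality holds, we say that $S$ *respects* the arc.

**Ordering a small set.** In a tournament on $q$ vertices, fewer than $q/2$ vertices have out-degree below $(q-2)/4$, and the same holds for in-degree. So some vertex has both degrees at most $3q/4$.

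Let $X\subseteq L$ have at most $m^4$ points. Order it by quicksort with such pivots. The resulting tree has depth at most $12\log m$. Let $X_S$ be the set of points whose arcs with all their ancestors are respected by $S$. Each point lies in $X_S$ with probability at least $1-12\alpha\log m$. If $x$ precedes $y$ and both lie in $X_S$, then their lowest common ancestor gives
$$S(y)\ge(1-\theta)^2S(x)\ge e^{-3\theta}S(x).\tag{5}$$

**A small net.** Call $x,y$ *far* if $|\ln S(x)-\ln S(y)|>7\theta$ with probability more than $25\alpha\log m$. Suppose that $X$ consists of $m^4$ pairwise far points, ordered as above.

With probability at least $\alpha$, a given consecutive pair lies in $X_S$ and its logarithms differ by more than $7\theta$. So some $S$ has at least $\alpha(m^4-1)$ such pairs. By (5), each of them multiplies the running maximum of $S$ on $X_S$ by at least $e^{4\theta}$.

Take every $m^2$-th of these records. This gives more than $K+1$ points $x_0,x_1,\dots$ with $S(x_{j+1})\ge3S(x_j)$. By Fact 1(iii), the vectors $x_j-x_0$ for $j\ge1$ are dissociated. This contradicts Fact 1(i).

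**The cells.** Let $X$ be a maximal set of pairwise far points, so $|X|<m^4$. Assign every point of $L$ to a center in $X$ from which it is not far, with each center assigned to itself. Order the centers as above. On the cell with center $z$, let $g_S$ be the maximum of $\min_LS$ and of the values $S(z')$ for $z'\in X_S$ not after $z$.

If $z\in X_S$, then (5) gives $S(z)\le g_S(z)\le e^{3\theta}S(z)$. A fixed point is therefore irregular with probability at most $(25+12)\alpha\log m$. ∎

### C.3 Proof of Lemma 5

For $A\subseteq L$, let $M(A)$ be the minimum of $\sum_Z2^{\nu(Z)/k}$ over covers of $A$ by nonempty sets, with $M(\emptyset)=0$. It suffices to prove, for every nonempty $Z\subseteq L$,
$$\mathbb E\,M(\{x\in Z:x\text{ is a surprise for }S\})\le\eta\,2^{\nu(Z)/k}.\tag{6}$$
The lemma then follows by applying (6) to each set of an optimal cover for $\ell$.

For a cell $b$, let $\mathcal E_b$ be the event that $S$ has a surprise in $Z$ in cell $b$ or later. If all these events have probability below $\eta/2$, then (6) is immediate. Otherwise let $b$ be the last cell with $\Pr(\mathcal E_b)\ge\eta/2$. Let $Z^-$ be the part of $Z$ in the cells up to and including $b$.

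With probability at least $1-\eta/2$, all surprises in $Z$ lie in $Z^-$. So it remains to show that
$$M(Z^-)\le\frac\eta2\,2^{\nu(Z)/k}.\tag{7}$$

**Sampling surprises.** Conditionally on $\mathcal E_b$, each fixed point is irregular with probability at most $\rho=74\alpha\log m/\eta$. Draw $q=\lfloor1/(4\rho)\rfloor$ independent profiles $S_1,\dots,S_q$ conditioned on $\mathcal E_b$. For each $S_j$, choose by a fixed rule a surprise $x_j\in Z$ in cell $b$ or later.

A *conflict* is an ordered pair $j\ne j'$ such that $x_{j'}$ is irregular for $S_j$. The expected number of conflicts is at most $\rho q^2\le q/4$. Call the draw *successful* if it has at most $q/2$ conflicts. This happens with probability at least $1/2$.

Consider a successful draw. Let $Z'\subseteq Z^-$ be a nonempty set that lies in one cell and whose points are regular for all $q$ profiles. We claim that
$$\nu(Z')\le\nu(Z)-\lfloor q/6\rfloor.\tag{8}$$

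**Each triple of surprises adds a dimension.** Delete one index from each conflict, and renumber the remaining indices by the cells of their points. For $j\le\lfloor q/6\rfloor$, put
$$y_j=x_{3j-2}+x_{3j}-2x_{3j-1}\in D(Z).$$
Start from a largest dissociated subset of $D(Z')$ and append $y_1,y_2,\dots$ in order.

To append $y_j$, let $S=S_{3j-1}$, and let $\lambda$ be its linear part. Put $a=g_S(x_{3j-2})$ and $a'=g_S(x_{3j-1})$, so $a\le a'$. The point $x_{3j-1}$ is a surprise for $S$, and all other remaining points are regular for $S$. Thus
$$\lambda(y_j)\ge e^{-10\theta}(a+a')-a'/5\ge a+0.7a'.$$

For $j'<j$, regularity and the monotonicity of $g_S$ give
$$|\lambda(y_{j'})|\le g_S(x_{3j'})-g_S(x_{3j'-2})+44\theta a'.$$
These bounds sum to at most $a+44q\theta a'$. The set $Z'$ lies in one cell, which is not after the cell of $x_{3j-1}$. Hence every vector of $D(Z')$ has $|\lambda|\le44\theta a'$.

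Since $44(q+K)\theta<0.7$, Fact 1(iii) applies. This proves (8).

**Covering.** A fixed $x\in Z^-$ is regular for all $q$ profiles with probability at least $3/4$. With probability at least $1/4$, this holds and the draw is also successful. Since $2^m(3/4)^{4m}<1$, some $4m$ draws serve every $x\in Z^-$ in this way.

Hence $Z^-$ is covered by at most $4m^5$ sets that satisfy (8). As $q/k=\Omega(\log^2m)$,
$$M(Z^-)\le4m^5\,2^{-\lfloor q/6\rfloor/k}\,2^{\nu(Z)/k}\le\frac\eta2\,2^{\nu(Z)/k}.$$
This is (7). ∎

### C.4 Proof of Lemma 6

By Lemma 5 and Markov's inequality, at least half of the profiles satisfy
$$\operatorname{mass}(\ell_S)\le4\eta(h+1)\le1/n.$$
The core of such a profile is not advanced, so (b) fails for $\ell'=\ell_S$. The core therefore contains a spanning set $T_S$ with fewer than $e_i$ surprises for $S$.

Let $\pi_S$ be the number of cells on which $g_S\le20\min_LS$. On the core we have $S\le2\min_LS$. So the points of $T_S$ that are not surprises lie in the first $\pi_S$ cells.

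Among these profiles, choose $S_0$ with a median value of $\pi_S$, and put $T=T_{S_0}$. At least a quarter of $V$ has $\pi_S\ge\pi_{S_0}$.

By Lemma 4 and Markov's inequality, for all but a tenth of $V$, at most $1110K\alpha\log m$ points of $T$ are irregular. This number is at most $e_i$, because $e_i\ge Q\sqrt m/4$ for $i<h$. A profile with both properties satisfies $S\le20e^{10\theta}\min_LS$ on all but $2e_i$ points of $T$. Such profiles form a fraction of at least $1/4-1/10>1/10$ of $V$. ∎

### C.5 Proof of Lemma 7

Initially $V$ is nonempty, because $v=0$ has core $L$. By Lemma 3, $\log|V|=O(\Delta_i\log m)$. Each comparison in step 2 deletes an $\alpha$ fraction of $V$, so that step makes $O(\Delta_i\sqrt m\log m)=O(d)$ comparisons. It records $O(\Delta_i\log m)$ sets, so step 3 costs $\widetilde O(d)$.

Let $T$ be the recorded set with remainder $T^\circ$. Fix $x_0\in B'$, or any $x_0\in U$ if $B'$ is empty. Take the at most $\Delta_0$ extra vectors for $B\cup T$, and add $x-x_0$ for each dropped point $x$. Each difference of points of $B\cup T$ is a signed sum of at most two added vectors and one difference of points of $B'$. Hence
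$$\operatorname{def}_{3R}(B')\le\Delta_0+2e_i\le d_{i+1}.$$

Now suppose that $L$ contains a maximizer $x^*$ and that $L[\sigma]$ is not advanced. The profile $s+m^{24}\sigma$ of $(w,\sigma)$ is close to some $S^*$ in the initial $V$. If $S^*$ prefers $x$ to $y$, closeness gives $s(x)<s(y)$. So no comparison deletes $S^*$, and some recorded set $T^*$ is good for it.

Apply closeness to the pair $(x^*,x)$. It shows that $S^*(x)\le21\min_LS^*$ implies $s(x)\le21m^{24}\sigma$.

If $T^\circ$ is empty, then $s(B')=s(B)$. Otherwise one of the last $2e_i+1$ points of $T^*$ has gap at most $21m^{24}\sigma$, and no point of $T^\circ$ comes after it. By Lemma 1,
$$s(T^\circ)\le R^2\big(21m^{24}\sigma+s(B)\big)\le R^{11}(\sigma+s(B)).\qquad∎$$

## D Omitted Proofs in Section 4.3

### D.1 Proof of Lemma 8

The empty set is advanced, so assume that the loop ends with $L_n\ne\emptyset$. If at least $n/2$ iterations use (a), then $\Phi$ falls by at least $n\Delta_{i+1}/2\ge\Delta_i$, and $L_n$ satisfies (a) at depth $i$.

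Otherwise at least $n/2$ iterations use (b). Let $\ell''$ be the minimum of their codes, each extended to $L$ by $\infty$. It has mass at most 1, and $\ell_n=\min(\ell,\ell'')$ on $L_n$. The code $\ell'=\ell''+\log n$ has mass at most $1/n$. We show that it witnesses (b) at depth $i$.

Let $T\subseteq L_n$ be spanning at depth $i$. We first find $T'\subseteq T$ of size $O(d_{i+1}\log m)$ that is spanning at depth $i+1$. If $T$ is empty, take $T'=T$.

Otherwise let $c'$ be the coordinates given by $\operatorname{def}_{3R_i}(B')\le d_{i+1}$, and fix $x_0\in T$. Choose a maximal set of points $x_j\in T$ for which the vectors $c'(x_j)-c'(x_0)$ are dissociated. Counting subset sums shows that there are $O(d_{i+1}\log m)$ of them. Let $T'$ consist of these points and $x_0$.

For $x\in T$, maximality gives coefficients $t_j\in\{-1,0,1\}$ with
$$c'(x)-c'(x_0)=\sum_jt_j\big(c'(x_j)-c'(x_0)\big).$$
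The extra vectors therefore cancel in $x-x_0-\sum_jt_j(x_j-x_0)$. This vector is an integer combination of differences of points of $B'$, with coefficients of total size $O(KR_i)$.

Substitute these expressions into the representations that witness $\operatorname{def}_{R_i}(B\cup T)\le\Delta_0$. The coefficients then have total size $O(KR_i^2)\le R_{i+1}$. Hence $\operatorname{def}_{R_{i+1}}(B'\cup T')\le\Delta_0$, as required.

The set $T'$ lies in every $L_t$. Summing (b) over the iterations gives $\sum_{x\in T'}(\ell(x)-\ell_n(x))\ge ne_{i+1}/2$. Consequently
$$\sum_{x\in T}(\ell(x)-\ell'(x))_+\ge\frac{ne_{i+1}}2-|T'|\log n\ge d_{i+1}\Big(\frac{\log^3m}8-O(\log^2m)\Big)\ge e_i.\qquad∎$$

### D.2 Proof of Lemma 9

We use downward induction on $i$. A call makes at most $n=\widetilde O(Q)$ recursive calls and $\widetilde O(d_i)$ comparisons of its own. Since $d_i=Qd_{i+1}$ and $h$ is fixed, it costs $\widetilde O(d_i)$, and all chains have size $m^{O(1)}$. These bounds hold whether or not $L$ contains a maximizer.

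If $L$ is advanced, take $C=L$. Otherwise let $\sigma$ be the least number such that $\sigma\ge\tau$ and $L[\sigma]$ is not advanced. We first show that the input of $\mathsf{Refine}$ has a set $A$ with
$$L[\tau]\subseteq A,\qquad s(A)\le R_i^{24}(\sigma+\tau).\tag{9}$$

**Case 1: $i=h$.** Here $\Delta_h=1$, so $\nu(L[\sigma])=\nu(L)$. Fact 1(ii) gives $s(L)\le2K\sigma$, and $A=L$ satisfies (9).

**Case 2: $i<h$.** Put $\tau'=R_i^{11}(\sigma+\tau)$. By Lemma 7, $\tau'\ge s(B')$. The set $L[\tau']$ contains $L[\sigma]$, so it is not advanced. By Lemma 8, there is a $t$ with $L[\tau']\subseteq L_t$ and $L[\tau']\not\subseteq L_{t+1}$.

Apply the induction hypothesis to call $t$ with $\tau'$. Its chain has a set $A\supseteq L[\tau']$ that is advanced in that call or satisfies $s(A)\le2R_{i+1}^4\tau'$. The set $A$ is not contained in $L_{t+1}$. So it is not advanced, it contains $L_{t+1}$, and it is added to $\mathcal A$. Thus $s(A)\le2R_i^{12}\tau'$, which gives (9).

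In both cases Lemma 2 yields a set $C$ that satisfies (2). Suppose that $C$ is not advanced and $s(C)>\tau$. Then $L[s(C)]$ contains $C$ and is not advanced, so $\sigma\le s(C)$. Now (2) gives $s(C)\le s(C)/2+R_i^4\tau$, that is, $s(C)\le2R_i^4\tau$. ∎

### D.3 Proof of Theorem 1

The unit vectors show that $\operatorname{def}_{R_0}(\emptyset)\le m$. The initial code has mass at most 1. Each update preserves this bound, because $(1+1/n)2^{-2/n}\le1$. So every call is valid, and $\ell\ge0$ throughout.

**Number of iterations.** At most $\Phi(\mathcal M)/\Delta_0=\widetilde O(Q\sqrt m)$ iterations use (a). For the other iterations, define
$$\Psi(U,\ell)=\max\sum_j\big(1+\ell(x_j)+\ell(y_j)+\ell(z_j)\big).$$
The maximum is over lists of triples in $U$ whose vectors $x_j+y_j-2z_j$ are dissociated. We have $\Psi\ge0$, and initially $\Psi\le K(1+3K/k)=\widetilde O(Qm^{3/2})$. Iterations that use (a) do not increase $\Psi$.

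Consider an iteration in which $U'$ is nonempty and fails (a). Then $\nu(U)-\nu(U')<\Delta_0$. Take a list that attains the new value of $\Psi$, and let $T\subseteq U'$ be the set of its points. Thus $|T|\le3K$.

Every summand is positive, so the list is inclusion-maximal. Every vector of $D(U')$ is therefore a signed sum of its vectors. Combining this with Fact 1(ii) for $U'\subseteq U$ gives $\operatorname{def}_{2K^2+K}(T)\le\Delta_0$. Since $2K^2+K\le R_0$, the set $T$ is spanning.

Evaluate the same list with the old code. By (b), $\Psi$ decreases by at least $e_0-6K/n\ge m/(8Q)$. Hence there are $\widetilde O(Q^2\sqrt m)$ iterations in all. Each costs $\widetilde O(m)$ by Lemma 9, and $Q^2=m^{1/(h+1)}$.

**Correctness.** Choose $\tau>0$ so that $2R_0^4\tau$ is below every positive gap. The set $G$ of maximizers then equals $\mathcal M[\tau]$. Consider the iteration with $G\subseteq U$ and $G\not\subseteq U'$, and take the set $C\supseteq G$ from Lemma 9.

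The set $C$ is not contained in $U'$. So it is not advanced, and it is added to $\mathcal A$. Lemma 9 then gives $s(C)\le2R_0^4\tau$, which means that $C=G$. Since $\mathcal A$ is a chain, its smallest nonempty set consists of maximizers.

For the last statement of the theorem, take $h$ with $1/(h+1)<\varepsilon$. ∎

### D.4 Proof of Corollary 1

Run the algorithm of Theorem 1 with $\varepsilon/2$. Answer each comparison by the majority of $O(\gamma^{-2}\log(m/\delta))$ duels. By Hoeffding's inequality and a union bound, all comparisons between solutions of different weights are answered correctly with probability at least $1-\delta$. Ties may be answered arbitrarily, so the output is then a maximizer. The factor $\log m$ is absorbed in $m^{\varepsilon/2}$. ∎
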